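# Sharp Thresholds for Noise-Augmented Training in Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing with noise of strength $\beta$ is almost always applied to a classifier trained with noise of some strength $\alpha$. Examples show that this augmentation can help and that it can hurt. We determine its effect exactly, in the worst case over the geometry and dimension of the data. For data on $M$ points and every pair $(\alpha,\beta)$, we find the critical distance between the classes above which the smoothed classifier is accurate, with its sharp constant. It has a unique minimum at $\alpha=\beta$, where it is $\sqrt2$ times smaller than without augmentation. For data on $M$ convex regions of any size, we find the radius that matched augmentation certifies. No base classifier can guarantee more, and every $\alpha\ne\beta$ can fail at any separation. Finally, Gaussian augmentation also serves other smoothing distributions: every noise in $\mathbb R^d$ with Poincaré constant $1$ can be completed, by adding independent noise, to a nearly Gaussian vector of variance $O(\log d\,\log\log d)$.

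## 1 Introduction

Small perturbations of an input can change the prediction of an accurate classifier. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) protects against this by returning the majority vote of a base classifier over noisy copies of the input. Its certificate is valid for any base classifier, but it is useful only if the vote is correct. In practice this is arranged by training on noisy data.

Pal and Sulam (2023) asked why such training helps, when it is needed, and how the result depends on the training noise. They constructed data for which augmentation is harmful and data for which it is beneficial, and traced the difference to the distance between decision regions. They left three problems open: to quantify the best training strength for a given smoothing strength, to pass from benign to robust risk, and to treat training and smoothing noises from different families.

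We solve the first two in the minimax sense for separated classes, with robustness measured by the smoothing certificate. For the third we prove a comparison that holds for all data. Our contributions are the following.

1. We compute the critical class separation for every training strength $\alpha$ and smoothing strength $\beta$, over all distributions on $M$ points. This covers every finite training set fitted by an unrestricted model.
2. For $\alpha=\beta$ and data on $M$ convex regions, we prove a non-asymptotic risk bound that does not involve the dimension or the size of the regions. The resulting certified radius is minimax optimal among all base classifiers. No other $\alpha$ admits such a bound.
3. We show that a single Gaussian-trained classifier can be used with any smoothing noise that satisfies a Poincaré inequality. The loss in variance is optimal up to a factor $\log\log d$.

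Section 2 fixes the model. Section 3 describes the results and Section 4 states them precisely. Sections 5 and 6 discuss earlier work and limitations. All proofs are in the appendices.

## 2 Preliminaries and Setup

Let $X\in\mathbb R^d$ be a bounded input with label $Y\in\{0,1\}$, and let $Z\sim\gamma=\mathcal N(0,I_d)$ be independent of both. We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal CDF.

Like Pal and Sulam, we assume that training returns the Bayes classifier of the augmented data. For $\alpha>0$ this is $f_\alpha=\mathbb 1[h_\alpha\ge 1/2]$, where
$$h_\alpha(u)=\mathbb P(Y=1\mid X+\alpha Z=u)=\frac{\mathbb E\big[Y e^{-|u-X|^2/2\alpha^2}\big]}{\mathbb E\big[e^{-|u-X|^2/2\alpha^2}\big]}.$$
They work with the convolution of the clean conditional probability with the noise, which corresponds to a flat data density. We keep the data density, as Bayes' rule requires. Without augmentation, the data do not determine the classifier off their support. We take $f_0(u)$ to be the label of a nearest point of the support, which is the limit of $f_\alpha$ as $\alpha\to0$, apart from ties.

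For a base classifier $f$, put $\mathrm{err}_f(x,y)=\mathbb P(f(x+\beta Z)\ne y)$. If this is below $1/2$, the smoothed classifier $\mathrm{Smooth}_\beta(f)$ is correct at $x$, with certified radius $\beta\Phi^{-1}(1-\mathrm{err}_f(x,y))$ (Cohen et al., 2019). Define the *noisy risk* and the *certified risk at radius $r$* by
$$R_\beta(f)=\mathbb E\,\mathrm{err}_f(X,Y),\qquad C_r(f)=\mathbb P\big(\mathrm{err}_f(X,Y)\ge\Phi(-r/\beta)\big).$$

Let $\mathcal H(M,\zeta)$ consist of the distributions, in any dimension, that are supported on at most $M$ compact convex *regions*, where each region carries one label and regions with different labels are at distance at least $\zeta$. The distribution inside each region is arbitrary, and regions with the same label may overlap. Let $\mathcal H_0(M,\zeta)$ be the subclass whose regions are points. The *separation* $\zeta$ plays the role of the interference distance of Pal and Sulam, although theirs is measured between regions with the same label.

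These distributions have zero Bayes risk. The excess risk $\Delta_{\alpha,\beta}$ of $\mathrm{Smooth}_\beta(f_\alpha)$ is therefore its probability of error. Markov's inequality gives
$$\Delta_{\alpha,\beta}\le 2R_\beta(f_\alpha),\qquad C_r(f)\le \frac{R_\beta(f)}{\Phi(-r/\beta)}.\tag{1}$$

## 3 Main Results

Our central question is how far apart the classes must be before training with $\alpha$ and smoothing with $\beta$ is guaranteed to work. The answer is expressed through the continuous function
$$c(a)=\begin{cases}(1+\sqrt{1-a})^2,&0\le a\le\frac{\sqrt5-1}{2},\\[2pt] 1+1/a,&\frac{\sqrt5-1}{2}\le a\le1,\\[2pt] 2a^2/(2a-1),&a\ge1.\end{cases}$$

**Theorem 3.1 (The critical separation, informal).** *For data on $M$ points, $\Delta_{\alpha,\beta}$ tends to zero as $M\to\infty$ whenever the separation exceeds*
$$\zeta_{\alpha,\beta}=\beta\sqrt{2\,c(\alpha^2/\beta^2)\log M}.$$
*Below this value, a whole class can be misclassified.*

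Write $\zeta_*=\zeta_{\beta,\beta}=2\beta\sqrt{\log M}$. Some values of the threshold are:

| $\alpha/\beta$ | 0 | 0.5 | 0.8 | 0.9 | 1 | 1.1 | 1.2 | 1.5 | 2 |
|---|---|---|---|---|---|---|---|---|---|
| $\zeta_{\alpha,\beta}/\zeta_*$ | 1.414 | 1.319 | 1.132 | 1.057 | 1 | 1.015 | 1.050 | 1.203 | 1.512 |

The theorem says when augmentation is needed. Above $\sqrt2\,\zeta_*$ it never is. Between $\zeta_*$ and $\sqrt2\,\zeta_*$ it is sometimes needed, and $\alpha=\beta$ always suffices. Below $\zeta_*$, every choice of $\alpha$ fails on some distribution.

It also says how much noise to use. Other choices may win on a particular dataset, but $\alpha=\beta$ is the unique minimax choice. Augmentation improves on no augmentation exactly when $0<\alpha^2<(2+\sqrt2)\beta^2$. The optimum is lopsided, because
$$c(1-\delta)=2+\delta+O(\delta^2),\qquad c(1+\delta)=2+2\delta^2+O(\delta^3).$$
A small deficit of training noise has a first-order cost, while a small excess has only a second-order cost. Cohen et al. (2019, Appendix H.3) observed an asymmetry in the same direction.

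For matched noise, we can allow extended regions and identify the certified radius.

**Theorem 3.2 (Matched augmentation is optimal, informal).** *On $M$ convex regions with separation $\zeta$, training with $\alpha=\beta$ certifies almost all of the data at radius*
$$r_*=\begin{cases}0,&\zeta\le\zeta_*,\\ (\zeta-\zeta_*)/\sqrt2,&\zeta_*\le\zeta\le2\zeta_*,\\ \tfrac12\sqrt{\zeta^2-2\zeta_*^2},&\zeta\ge2\zeta_*.\end{cases}$$
*No base classifier can guarantee a larger radius. Every $\alpha\neq\beta$ can fail on two convex regions, however far apart they are.*

Thus adversarial training, denoisers and other refinements cannot improve the worst-case certificate to leading order. For extended regions, the advantage of matched augmentation is unbounded.

Our last result lets the two noises come from different families.

**Theorem 3.3 (Gaussian augmentation is universal, informal).** *Let the smoothing noise $V$ have Poincaré constant $\sigma^2$, and let $\alpha^2\ge C\sigma^2\log d\,\log\log d$. There is an independent noise $W$ such that $V+W$ is close in total variation to $\mathcal N(0,\alpha^2I_d)$.*

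A classifier trained once with Gaussian noise can therefore be smoothed with $V$, provided it first adds $W$ to its input. The noise $W$ depends on neither the data nor the classifier.

## 4 Detailed Results

### 4.1 Matched Noise

**Theorem 4.1.** *Let $M\ge2$, and let $r_*$ be as in Theorem 3.2.*

*(i) Every distribution in $\mathcal H(M,\zeta)$ satisfies*
$$R_\beta(f_\beta)\le e^{-r_*^2/2\beta^2}.$$
*In particular, for fixed $\eta\in(0,1)$, $C_{(1-\eta)r_*}(f_\beta)\to0$ uniformly as $r_*/\beta\to\infty$.*

*(ii) Fix $\zeta/\zeta_*>0$ and $\eta>0$, and let $M\to\infty$ through even integers. Place equal masses on $M$ orthogonal points of norm $\zeta/\sqrt2$, and give half of them each label. Then*
$$\inf_f C_{r_*+\eta\zeta_*}(f)\ge \tfrac12-o(1).$$

A union bound over separating hyperplanes is informative only for $\zeta>\sqrt2\,\zeta_*$. This is the threshold without augmentation, so that argument cannot detect the benefit.

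Our proof restricts both classes to the part of their noisy distributions on which they overlap, and reveals the noisy input gradually. Identifying a region takes at most $\log M$ nats of information. This keeps the conditional means of the regions within about $\beta\sqrt{2\log M}$ of a center shared by both classes, in mean square. Independent deviations from a common center are orthogonal on average, which gives the distance $2\beta\sqrt{\log M}$. The details are in Appendix B.

### 4.2 Mismatched Noise

**Theorem 4.2.** *Fix $\alpha\ge0$, $\beta>0$ and $\eta\in(0,1/2)$. There is $\delta>0$ such that the following hold for all large $M$.*

*(i) Every distribution in $\mathcal H_0(M,(1+\eta)\zeta_{\alpha,\beta})$ has $R_\beta(f_\alpha)\le M^{-\delta}$, and hence $\Delta_{\alpha,\beta}\le2M^{-\delta}$.*

*(ii) Some distribution in $\mathcal H_0(M,(1-\eta)\zeta_{\alpha,\beta})$ has $\Delta_{\alpha,\beta}\ge\frac12-\eta$.*

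By (1), part (i) also certifies all but a vanishing fraction of the data at radius $\beta\sqrt{\delta\log M}$.

The three pieces of $c$ come from three kinds of failure. With far too little training noise, an isolated point is captured by a large cloud of the other class. With slightly too little, a smaller cloud is captured in the same way. With too much, a cloud is captured by a slightly tighter one. Appendix D gives these examples. The main work, in Appendix C, is to show that no geometry and no choice of weights is worse.

The examples also show that only matched noise can handle extended regions.

**Corollary 4.3.** *For every $\alpha\ne\beta$ and every $\zeta>0$, some distribution in $\mathcal H(2,\zeta)$ with balanced classes has $\Delta_{\alpha,\beta}\ge1/2$.*

### 4.3 Other Noise Families

A random vector $V$ has *Poincaré constant at most $\sigma^2$* if $\operatorname{Var}g(V)\le\sigma^2\,\mathbb E|\nabla g(V)|^2$ for all smooth $g$. For Gaussian noise, Laplace noise, and uniform noise on a cube or a ball, $\sigma$ is comparable to the standard deviation of one coordinate. By the recent proofs of the Kannan–Lovász–Simonovits conjecture (Bizeul et al., 2026; Balasubramanian and Kasiviswanathan, 2026), the same holds for every isotropic log-concave noise. Our proofs do not use that fact.

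**Theorem 4.4.** *Let $V\in\mathbb R^d$ have Poincaré constant at most $\sigma^2$, and let $s=\alpha^2/2\sigma^2\ge1$. There is a random vector $W$, independent of $V$, with*
$$\mathrm{KL}\big(V+W\,\|\,\mathcal N(0,\alpha^2I_d)\big)\le d\,\exp\Big(-\frac{s-1}{2+\log s}\Big).$$
*Conversely, if $V$ is uniform on $[0,1]^d$, total variation distance at most $1/2$ requires $\alpha^2\ge(\log d-O(1))/4\pi^2$.*

By Pinsker's inequality, the total variation distance is at most $\varepsilon\in(0,1)$ once $\alpha^2\ge C\sigma^2\ell\log\ell$, where $\ell=2+\log(d/\varepsilon)$ and $C$ is universal. At every input, the vote of the randomized classifier $f(\cdot+W)$ under $V$ is then within $\varepsilon$ of the vote of $f$ under $\alpha Z$.

It follows that, for every data distribution, training and smoothing with $V$ has noisy risk at most $R_\alpha(f_\alpha)+\varepsilon$. In particular, Theorem 4.1(i) transfers to $V$, with $\alpha$ in place of $\beta$ and an additive $\varepsilon$.

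## 5 Related Work

The closest work is that of Pal and Sulam (2023). Their general bound on $\Delta_{\alpha,\beta}$ increases with $\alpha$, and they exhibit a benefit of augmentation on specially constructed distributions. Gao et al. (2020) show that, beyond some noise level, augmented training can no longer realize every labeling of a training set. Theorem 4.2 locates the worst-case noise level for the smoothed classifier in terms of the size and separation of the set. Mohapatra et al. (2021) study the shrinkage of decision regions under smoothing. Yang et al. (2020) derive certificates for many noise families.

Several ingredients come from information theory. The exponent in Theorem 4.1 is the classical reliability function of orthogonal signals (Gallager, 1968), and part (ii) adapts that calculation. When *all* pairs of $M$ equally likely points are separated, the comparison theorem of Mourtada (2023) implies that the regular simplex is the hardest configuration to decode. Here only opposite classes are separated, the weights are arbitrary, and points are replaced by convex sets. The orthogonality behind the factor $\sqrt2$ is in the spirit of Rankin's (1955) packing bound.

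We use the entropy formula of Föllmer (1985; see Lehec, 2013), a relative of the I-MMSE identity (Guo et al., 2005). Training with $\alpha\ne\beta$ is a form of decoding at the wrong temperature (Ruján, 1993), and our examples are instances of Derrida's (1981) random energy model. To our knowledge, the matching upper bound over all configurations is new.

Theorem 4.4 compares two location experiments in the sense of Le Cam. By Cramér's theorem, $V+W$ cannot be exactly Gaussian unless $V$ is. Lou et al. (2024) give efficient approximate reductions from Laplace, Erlang and uniform noise to Gaussian noise, which can be applied coordinate by coordinate. Our theorem needs no product structure, but it gives no efficient algorithm. Eldan and Lehec (2014) compare the expected norms of log-concave and Gaussian vectors. The optimality condition in our proof is the standard one for mixtures (Lindsay, 1983).

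## 6 Conclusion, Limitations and Future Work

For separated classes, the questions of Pal and Sulam have exact worst-case answers. Matched augmentation lowers the required separation by a factor $\sqrt2$ for points, and by an unbounded factor for convex regions. It is the unique minimax choice of strength, and no other training method guarantees a larger certificate.

We assume that training finds the Bayes classifier, so we do not address optimization or generalization, and we report no experiments. The upper bounds hold in every dimension, but the examples showing sharpness have dimension of order $M$. The converse in Theorem 4.1 concerns the standard certificate, which can be smaller than the true robust radius. We do not know whether the factor $\log\log d$ in Theorem 4.4 can be removed, or whether $W$ can be sampled efficiently.

## References

- K. Balasubramanian, S. Kasiviswanathan. A dimension-free bound on the Poincaré constant of isotropic log-concave measures. arXiv:2610.07728, 2026.
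- P. Bizeul, B. Klartag, J. Lehec. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474, 2026.
- J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- R. Eldan, J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.
- H. Föllmer. An entropy approach to the time reversal of diffusion processes. *Stochastic Differential Systems*, 1985.
- R. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.
- Y. Gao, H. Rosenberg, K. Fawaz, S. Jha, J. Hsu. Analyzing accuracy loss in randomized smoothing defenses. arXiv:2003.01595, 2020.
- D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
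- M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE S&P*, 2019.
- J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.
- B. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 1983.
- M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
- J. Mohapatra, C.-Y. Ko, T.-W. Weng, S. Liu, P.-Y. Chen, L. Daniel. Hidden cost of randomized smoothing. *AISTATS*, 2021.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
- E. Nelson. The free Markoff field. *J. Funct. Anal.*, 1973.
- A. Pal, J. Sulam. Understanding noise-augmented training for randomized smoothing. *TMLR*, 2023.
- Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory*, 2016.
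- R. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.
- P. Ruján. Finite temperature error-correcting codes. *Phys. Rev. Lett.*, 1993.
- G. Yang, T. Duan, J. E. Hu, H. Salman, I. Razenshteyn, J. Li. Randomized smoothing of all shapes and sizes. *ICML*, 2020.

## A Entropy Identities

In Appendices A–D we rescale so that $\beta=1$, and put $L=\log M$ and $a=\alpha^2$. For a random vector $U$ and a random variable $A$, write
$$\mathrm{KL}(U\mid A)=\mathbb E\,\mathrm{KL}(\mathrm{law}(U\mid A)\,\|\,\gamma).$$
The chain rule reads $\mathrm{KL}(U\mid A,A')=\mathrm{KL}(U\mid A')+I(A;U\mid A')$.

**Revealing a vector gradually.** Let $B_s$, $0\le s\le 1$, be a standard Brownian bridge independent of everything else, and put $U_s=sU+B_s$. On vector-valued processes we use the inner product $\langle\xi,\xi'\rangle=\mathbb E\int_0^1\xi_s\cdot\xi_s'\,ds$, with norm $\|\cdot\|$. A random vector is regarded as a constant process. Define orthogonal projections and drifts by
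$$(\Pi_A\xi)_s=\mathbb E[\xi_s\mid A,U_s],\qquad b^A_s=\mathbb E\Big[\frac{U-U_s}{1-s}\,\Big|\,A,U_s\Big].$$
We write $\Pi$ and $b$ when $A$ is constant.

Föllmer's formula (Föllmer, 1985; Lehec, 2013), applied conditionally on $A$, states that $\|b^A\|^2=2\,\mathrm{KL}(U\mid A)$ whenever the right side is finite. This will hold in all our applications. If $A'$ is a function of $A$, the tower property and Pythagoras' theorem give
$$b^{A'}=\Pi_{A'}b^A,\qquad\|b^A-b^{A'}\|^2=2I(A;U\mid A').\tag{2}$$

Suppose that $U=X+Z$, where $X$ is a bounded function of $A$ and $Z$ need not be Gaussian. Given $A$, observing $U_s$ is the same as observing $sZ+B_s$. So $v=b^A-X$ is the drift of $Z$, and
$$\|v\|^2=2\,\mathrm{KL}(Z\mid A),\qquad \mathbb E[v_s\mid A]=\mathbb E[Z\mid A].\tag{3}$$
In particular, $\mathbb E\,|\mathbb E[Z\mid A]|^2\le2\,\mathrm{KL}(Z\mid A)$.

We also need a stable form of entropy contraction under Gaussian noise.

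**Lemma A.1.** *For $0<\theta<1$, $q>1$ and any jointly distributed $Z_1,Z_2,A$,*
$$\mathrm{KL}\big(\sqrt\theta Z_1+\sqrt{1-\theta}Z_2\mid A\big)\le(\theta+1/q)\,\mathrm{KL}(Z_1\mid A)+q\,\mathrm{KL}(Z_2\mid Z_1,A).$$

*Proof.* It suffices to treat constant $A$. Let $p=1+\theta(q-1)$, and let $g$ be bounded with $\int e^g\,d\gamma=1$. Put
$$\varphi(z)=\int e^{g(\sqrt\theta z+\sqrt{1-\theta}z')/p}\,d\gamma(z').$$
Nelson's (1973) hypercontractive inequality gives $\|\varphi\|_{L^q(\gamma)}\le\|e^{g/p}\|_{L^p(\gamma)}=1$. Two applications of the Donsker–Varadhan inequality give
$$\tfrac1p\,\mathbb E g(\sqrt\theta Z_1+\sqrt{1-\theta}Z_2)\le \mathrm{KL}(Z_2\mid Z_1)+\mathbb E\log\varphi(Z_1)\le \mathrm{KL}(Z_2\mid Z_1)+\tfrac1q\mathrm{KL}(Z_1).$$
Take the supremum over $g$, and use $p\le q$ and $p/q\le\theta+1/q$. ∎

## B Proof of Theorem 4.1

**Restricting to the overlap.** Let $U=X+Z$, and let $J$ be the smallest index of a region containing $X$. Let $q_i$ be the sub-probability density of $U$ on $\{Y=i\}$. Then
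$$R_1(f_1)=\int\min(q_0,q_1)=:e^{-\lambda},$$
and we may assume that this is positive.

For $i=0,1$, define a probability law $\mathbb Q_i$ by reweighting the original law with the density
$$e^{\lambda}\,\mathbb 1[Y=i]\,\frac{\min(q_0,q_1)(U)}{q_i(U)}\le e^\lambda.$$
The vector $U$ has the same law under $\mathbb Q_0$ and $\mathbb Q_1$. Hence the drift $b_s$ is the same function of $(s,U_s)$ under both. The density bound gives $\mathrm{KL}(Z\mid X)\le\lambda$ under each $\mathbb Q_i$.

**A common center.** Under $\mathbb Q_i$, put $x_i=\Pi_JX$ and $w_i=\Pi_J(b^X-X)$. By convexity, $x_i$ takes values in region $J$, which has label $i$. By (2) and (3),
$$x_i=b+(b^J-b)-w_i,\qquad\|b^J-b\|^2=2I(J;U)\le2L,\qquad\|w_i\|^2\le2\lambda.$$
Let $\omega_i=\|w_i-\Pi w_i\|$. Since $\Pi(b^J-b)=0$, we obtain
$$\Pi x_i=b-\Pi w_i,\qquad\|x_i-\Pi x_i\|\le\sqrt{2L}+\omega_i,\qquad\|\Pi w_i\|^2\le2\lambda-\omega_i^2.$$

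**Using the separation.** For each $s$, sample $U_s$ from its common law. Then sample $x_0$ and $x_1$ independently from their conditional laws given $U_s$. Their distance is at least $\zeta$. Their mean squared distance is the sum of the two conditional variances and the squared distance between the conditional means. Integrating over $s$ gives
$$\zeta^2\le\sum_{i=0,1}(\sqrt{2L}+\omega_i)^2+\|\Pi w_0-\Pi w_1\|^2\le\sum_{i=0,1}\Big[(\sqrt{2L}+\omega_i)^2+4\lambda-2\omega_i^2\Big].$$
On $0\le\omega_i\le\sqrt{2\lambda}$, each summand is largest at $\omega_i=\min(\sqrt{2\lambda},\sqrt{2L})$. Thus
$$\zeta\le2(\sqrt L+\sqrt\lambda)\ \text{ if }\lambda\le L,\qquad \zeta^2\le8(L+\lambda)\ \text{ if }\lambda\ge L.$$
Inverting this increasing bound gives $\lambda\ge r_*^2/2$. Together with (1), this proves (i).

**The converse.** Suppose that $C_r(f)\le\frac12-\delta$ for some fixed $\delta>0$ and arbitrarily large $M$, where $r=r_*+\eta\zeta_*$. Each class then contains $n=\lceil\delta M\rceil$ points with $\mathrm{err}_f<\Phi(-r)\le e^{-r^2/2}$. Let $S_0,S_1$ be their index sets. On the uniform distribution over these $2n$ points, $f$ has noisy risk below $e^{-r^2/2}$.

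We show that the optimal noisy risk there is at least $e^{-r_*^2/2-o(L)}$, which is a contradiction. Shrinking the points is equivalent to adding noise, so we may assume $\zeta\ge\zeta_*$.

Write the points as $\varrho e_j$, with $\varrho=\zeta/\sqrt2$. For $j\in S_0$, consider the set of $u$ where $u_j$ is the largest coordinate in $S_0$ and $u_j\le\max_{k\in S_1}u_k$. These sets are disjoint up to ties. On the $j$th set, both $q_0$ and $q_1$ are at least $1/2n$ times the density of $\mathcal N(\varrho e_j,I)$. So the optimal risk is at least
$$\tfrac12\,\mathbb P\Big(\max_{i\in S_0\setminus\{j\}}Z_i<\varrho+Z_j\le\max_{k\in S_1}Z_k\Big).$$
Put $\tau=\max(\sqrt{2L},\varrho/2)$. The three events
$$\max_{i\in S_0\setminus\{j\}}Z_i<\tau,\qquad\varrho+Z_j\in[\tau,\tau+1],\qquad\max_{k\in S_1}Z_k\ge\tau+1$$
are independent. Their probabilities are $1-o(1)$, $e^{-(\varrho-\tau)^2/2+o(L)}$ and $e^{L-\tau^2/2+o(L)}$. For either value of $\tau$, the product is $e^{-r_*^2/2+o(L)}$. ∎

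## C Proof of Theorem 4.2(i)

We work along sequences with $M\to\infty$, and write $x\preceq y$ for $x\le y+o(L)$. The following lemma shows that every configuration obeys the inequalities one would expect of orthogonal clouds.

**Lemma C.1.** *Let $X,X',Z$ be jointly distributed, where $X$ and $X'$ take at most $M$ values each and $\mathrm{KL}(Z\mid X)=o(L)$. Put $U=X+Z$ and*
$$D=\mathbb E|X'-X|^2,\qquad T=\mathbb E[Z\cdot(X'-X)],\qquad\nu=\|X'-\Pi X'\|,$$
$$\rho^2=2I(X;U),\qquad t^2=2I(X';U),\qquad m=2I(X';U\mid X).$$
*Then $T=O(\sqrt{DL})$ and $\|X-\Pi X\|=\rho+o(\sqrt L)$. If $D=O(L)$, then $\nu=O(\sqrt L)$ and*
$$T\preceq\nu\sqrt m,\tag{4}$$
$$\nu^2+\rho^2-2\nu t\preceq D-2T.\tag{5}$$

*Proof.* Each of $\rho^2,t^2,m$ is at most $2L$. Let $v=b^{(X,X')}-X$, $e=X-\Pi X$ and $e'=X'-\Pi X'$. By (2) and (3),
$$T=\langle X'-X,v\rangle,\qquad\|v\|^2=m+o(L),\qquad\|\Pi v\|\le\|\Pi_Xv\|=o(\sqrt L).$$
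This gives the first bound on $T$. Also $b^X-b=e+\Pi_Xv-\Pi v$ has norm $\rho$, so $\|e\|=\rho+o(\sqrt L)$.

Now let $D=O(L)$. The decomposition $X'-X=(e'-e)+\Pi(X'-X)$ is orthogonal. Both terms therefore have norm at most $\sqrt D$, and $\nu=O(\sqrt L)$. The products $\langle e,v\rangle=\langle e,\Pi_Xv\rangle$ and $\langle\Pi(X'-X),v\rangle=\langle\Pi(X'-X),\Pi v\rangle$ are both $o(L)$. Hence
$$T=\langle e',v\rangle+o(L),$$
and (4) follows by Cauchy–Schwarz.

Since $\Pi_{X'}e'=e'$ and $\Pi e'=0$, we also have
$$\langle e',v\rangle=\langle e',b^{X'}-b\rangle-\langle e',e\rangle\le\nu t-\langle e',e\rangle.$$
Combine this with $D\ge\|e'-e\|^2=\nu^2+\|e\|^2-2\langle e',e\rangle$. The cross terms cancel, and (5) follows. ∎

**Conditioning on an error.** Let $p$ be the law of $X$, and let $U=X+Z$. Given $U$, draw $X'$ independently of $X$ from
$$\pi_U(x)\propto p(x)\,e^{-|U-x|^2/2a}.$$
For $a=0$, let $X'$ be the nearest point used by $f_0$. Whenever $f_\alpha(U)\ne Y$, the point $X'$ has the wrong label with conditional probability at least $1/2$. So
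$$R_1(f_\alpha)\le2\,\mathbb P(|X'-X|\ge\zeta)=:2e^{-\lambda},\qquad\zeta=(1+\eta)\sqrt{2c(a)L}.$$

If (i) fails, there is a sequence of distributions with $M\to\infty$ and $\lambda=o(L)$. From now on, all expectations and informations refer to the law *conditioned on* $|X'-X|\ge\zeta$. Its relative entropy with respect to the original law is $\lambda$. By the chain rule, each of
$$\mathrm{KL}(\mathrm{law}\,X\,\|\,p),\qquad\mathrm{KL}(Z\mid X),\qquad\mathbb E\,\mathrm{KL}(\mathrm{law}(X'\mid U)\,\|\,\pi_U),\qquad I(X;X'\mid U)$$
is at most $\lambda$. Thus Lemma C.1 applies, and we adopt its notation. With $k=2I(X;X')$, expanding $I(X';X,U)$ in two ways gives
$$t^2=k+m+o(L).\tag{6}$$
Since $D\ge\zeta^2$, we obtain a contradiction once we prove that $D\preceq2c(a)L$.

**The variational principle.** For $a>0$, define
$$N=\mathbb E\Big[-2a\log\sum_xp(x)e^{-|U-x|^2/2a}-|Z|^2\Big].$$
For any $X''$ with values in the support of $p$, the Gibbs variational identity gives
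$$\mathbb E\big[|U-X''|^2-|Z|^2\big]+2aI(X'';U)+2a\,\mathrm{KL}(\mathrm{law}\,X''\,\|\,p)=N+2a\,\mathbb E\,\mathrm{KL}(\mathrm{law}(X''\mid U)\,\|\,\pi_U).\tag{7}$$
Taking $X''=X'$ and then $X''=X$ yields
$$D-2T+at^2\preceq N\preceq a\rho^2.\tag{8}$$
For $a=0$, (8) holds with $N=0$, because $X'$ is a nearest point. Since $T=O(\sqrt{DL})$, (8) implies $D=O(L)$. So (4) and (5) are available.

**The case $a\le1$.** Divide $D,T,m$ by $2L$ and $\nu,\rho,t$ by $\sqrt{2L}$. Pass to limits along a subsequence, keeping the same letters. Then $\rho,t\in[0,1]$, and $m\le t^2$ by (6). Combining (8) with (5) and with (4) gives
$$(\nu-t)^2\le(1-a)(t^2-\rho^2),\qquad D\le2\nu t-a(t^2-\rho^2).$$
If $a=1$, then $\nu=t$ and $D\le t^2+\rho^2\le2$. If $a<1$, then $t^2-\rho^2=u^2$ for some $u\in[0,1]$, and $\nu\le t+u\sqrt{1-a}$. Therefore
$$D\le\max_{0\le u\le1}\big(2+2u\sqrt{1-a}-au^2\big)=c(a).\tag{9}$$
The maximum is attained at $u=\min(1,\sqrt{1-a}/a)$, with $u=1$ when $a=0$. This accounts for the break at $a=(\sqrt5-1)/2$.

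**The case $a>1$: degrading the observation.** We return to the unnormalized quantities. Put $\theta=1/a$ and $n=\theta N$. By (6) and (8),
$$\theta(D-2T)+k+m\preceq n\preceq2L.\tag{10}$$
Let $G\sim\gamma$ be independent of everything, and set
$$\hat Z=\sqrt\theta Z+\sqrt{1-\theta}\,G,\qquad\hat U=\sqrt\theta X+\hat Z.$$
By data processing, $\mathrm{KL}(\hat Z\mid X)\le\lambda$. Apply Lemma C.1 to $(\sqrt\theta X,\sqrt\theta X',\hat Z)$, and mark its quantities with hats. Then
$$\hat D=\theta D,\qquad\hat T=\theta T,\qquad\hat m\preceq\theta m,\qquad\hat t^2\le k+\hat m.$$
The third relation follows from Lemma A.1 with $A=(X,X')$ and $q\to\infty$. The fourth is $I(X';\hat U)\le I(X';X,\hat U)$.

By (4), $2\theta T\preceq\theta\hat\nu^2+\hat m/\theta\preceq\theta\hat\nu^2+m$. With (10), this gives
$$\theta D\preceq n+(\theta\hat\nu^2-k).$$
By (5) and $2\hat\nu\hat t\le\theta\hat\nu^2+\hat t^2/\theta$,
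$$(1-\theta)\hat\nu^2+\hat\rho^2-k/\theta-m\preceq\theta(D-2T).$$
With (10), this gives $\frac{1-\theta}\theta(\theta\hat\nu^2-k)\preceq n-\hat\rho^2$. Eliminating $\theta\hat\nu^2-k$, we get
$$\theta D\preceq n+\frac\theta{1-\theta}(n-\hat\rho^2).\tag{11}$$

**The case $a>1$: a second trial point.** We claim that
$$n\preceq(2-\theta)\hat\rho^2.\tag{12}$$
Draw $X''$ from the conditional law of $X$ given $\hat U$, independently of everything else given $\hat U$. Apply Lemma C.1 to $(\sqrt\theta X,\sqrt\theta X'',\hat Z)$, and mark its quantities with double primes. Put $k''=2I(X;X'')$.

The pairs $(X'',\hat U)$ and $(X,\hat U)$ have the same law. This has three consequences:

- We have $\mathbb E|\hat U-\sqrt\theta X''|^2=\mathbb E|\hat Z|^2$. So $D''=2T''$, and hence $D''=O(L)$.
- We have $\nu''=\hat\rho+o(\sqrt L)$, by the formula for $\|X-\Pi X\|$ in Lemma C.1.
- We have $k''+m''=2I(X'';X,\hat U)=\hat\rho^2$.

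Now (4) gives $D''\preceq\hat\rho^2+m''$.

To use $X''$ in (7), we return from $\hat Z$ to $Z$. Put $Z^\perp=\sqrt{1-\theta}\,Z-\sqrt\theta\,G$, so that $Z=\sqrt\theta\hat Z+\sqrt{1-\theta}\,Z^\perp$. The pair $(\hat Z,Z^\perp)$ is an orthogonal image of $(Z,G)$. By conditional independence and the chain rule,
$$\mathrm{KL}(Z^\perp\mid\hat Z,X,X'')=\mathrm{KL}(Z^\perp\mid\hat Z,X)\le\lambda.$$
The remark after (3) then gives $\mathbb E[Z^\perp\cdot(X''-X)]=o(L)$. Hence $\mathbb E[Z\cdot(X''-X)]=T''+o(L)$, and
$$\theta\,\mathbb E\big[|U-X''|^2-|Z|^2\big]=D''-2\theta T''+o(L)\preceq(1-\theta)(\hat\rho^2+m'').$$
Lemma A.1, with $q\to\infty$ slowly enough that $q\lambda=o(L)$, gives
$$2I(X'';U)\le k''+2\,\mathrm{KL}(Z\mid X,X'')\preceq k''+\theta m''.$$
Finally, $\mathrm{KL}(\mathrm{law}\,X''\,\|\,p)\le\lambda$, because $X''$ has the law of $X$. Multiplying (7) by $\theta$ and inserting these bounds gives
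$$n\preceq(1-\theta)\hat\rho^2+k''+m''=(2-\theta)\hat\rho^2,$$
which is (12).

By (12), $n-\hat\rho^2\preceq\frac{1-\theta}{2-\theta}n$. Substituting in (11) and using $n\preceq2L$, we conclude that
$$D\preceq\frac{2n}{\theta(2-\theta)}\preceq\frac{2a^2}{2a-1}\cdot2L=2c(a)L.\qquad∎$$

## D Proofs of Theorem 4.2(ii) and Corollary 4.3

**Two orthogonal clouds.** Fix $\mu\in[0,1]$ and $\varrho_0,\varrho_1\ge0$. Class $0$ is uniform on $n_0=\lceil M^{\mu^2}/2\rceil$ points of norm $\varrho_0\sqrt{2L}$, and has mass $\frac12-\eta$. Class $1$ is uniform on $n_1=\lfloor M/2\rfloor$ points of norm $\varrho_1\sqrt{2L}$. All points are mutually orthogonal, so $\zeta^2=2L(\varrho_0^2+\varrho_1^2)$.

Let $U$ be a noisy copy of a point of class $0$. It suffices to show that $f_\alpha(U)=1$ with probability tending to one, for parameters with $\varrho_0^2+\varrho_1^2$ arbitrarily close to $c(a)$. By symmetry, smoothing then misclassifies all of class $0$.

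For $a>0$, let $S_i$ be the average of $\exp((U\cdot x-|x|^2/2)/a)$ over the points $x$ of class $i$. Then $f_\alpha(U)=1$ exactly when $(\frac12+\eta)S_1\ge(\frac12-\eta)S_0$.

Consider $M^{\mu^2+o(1)}$ independent standard Gaussians. For each fixed $0\le t<\mu$, with high probability $M^{\mu^2-t^2+o(1)}$ of them exceed $t\sqrt{2L}$. For fixed $t>\mu$, with high probability none do. Group the terms of $S_i$ along a fine grid of values of $t$, and put
$$\Lambda(\varrho,\mu)=\max_{0\le t\le\mu}(2t\varrho-\varrho^2-at^2).$$
We obtain, with errors tending to zero in probability,
$$\frac aL\log S_1=\Lambda(\varrho_1,1)+o(1),\qquad\frac aL\log S_0\le\max\{\Lambda(\varrho_0,\mu),\ \varrho_0^2-a\mu^2\}+o(1).\tag{13}$$
The term $\varrho_0^2-a\mu^2$ comes from the point that generated $U$.

**Too little noise.** For $0<a<1$, take $u$ attaining the maximum in (9), and let $\varrho_0=\mu=\sqrt{1-u^2}$. Both terms of the maximum in (13) equal $(1-a)(1-u^2)$. Taking $t=1$ gives
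$$\Lambda(\varrho_1,1)\ge1-a-(\varrho_1-1)^2.$$
This is strictly larger whenever $1\le\varrho_1<1+u\sqrt{1-a}$. As $\varrho_1$ approaches the upper endpoint, $\varrho_0^2+\varrho_1^2$ tends to $2+2u\sqrt{1-a}-au^2=c(a)$.

**No noise.** For $a=0$, take $\varrho_0=\mu=0$ and $0<\varrho_1<2$. With high probability, the component of $Z$ along some point of class $1$ exceeds $\varrho_1\sqrt{2L}/2$. That point is then nearer to $U$ than the origin is. Let $\varrho_1^2\to4=c(0)$.

**Too much noise.** For $a>1$, take $\mu=1$, $\varrho_0^2=a^2/(2a-1)$ and $\varrho_1<\varrho_0$. For $\varrho\le a$ we have $\Lambda(\varrho,1)=-(1-1/a)\varrho^2$. Both terms of the maximum in (13) equal $-(1-1/a)\varrho_0^2$, which is strictly smaller than $\Lambda(\varrho_1,1)$. Let $\varrho_1\to\varrho_0$.

**Matched noise.** For $a=1$, take $\mu=1$ and $\varrho_0=\varrho_1=\varrho<1$. The contribution of the generating point to $S_0$ tends to zero in probability. The other terms are independent and have mean one. Choose $q\in(1,2]$ with $q\varrho^2<1$. By the von Bahr–Esseen inequality, their average in either class has $q$th absolute central moment at most $M^{(q-1)(q\varrho^2-1)+o(1)}$. So $S_0,S_1\to1$ in probability, and the heavier class wins. Letting $\varrho\to1$ completes the proof of Theorem 4.2(ii). ∎

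**Two convex regions.** For $a\ne1$, take the corresponding example above and give the classes equal mass. Translate class $1$ by a fixed distance $\zeta$ along a new coordinate. The convex hulls of the classes are now at distance at least $\zeta$.

For $a>0$, this changes $\log S_1$ by a quantity bounded in probability. For $a=0$, the same is true of the differences of squared distances. Class $1$ previously won by a margin of order $L$, so it still wins for large $M$. This proves Corollary 4.3. ∎

## E Proof of Theorem 4.4

**Normalization.** Replace $V$ by $(V-\mathbb EV+\sigma Z)/(\sqrt2\sigma)$. The added terms can be absorbed into $W$ at the end. Poincaré constants are subadditive under convolution, so the new $V$ has constant at most $1$. It satisfies $\mathbb E|V|^2\le d$ and has an independent Gaussian summand of variance $1/2$.

Write $\gamma_s=\mathcal N(0,sI_d)$, and for $s\ge1$ define
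$$F(s)=\min_W\mathrm{KL}(V+W\,\|\,\gamma_s).$$
The minimum is attained. Indeed, a bound on the divergence bounds $\mathbb E|W|^2$, and the divergence is weakly lower semicontinuous. The function $F$ is nonincreasing, since Gaussian noise can be added to $W$. The differential entropy of $V$ is at least $\frac d2\log(\pi e)$, so $F(1)\le\mathrm{KL}(V\|\gamma_1)\le d$.

**Optimality.** Fix $s$ and a minimizer $W$. Let $S=V+W$ have density $q$, and put $u=\log(q/\gamma_s)$ and $g_0=\nabla u$. Since $q$ is a Gaussian convolution of a law with finite second moment, $g_0$ grows at most linearly (Polyanskiy and Wu, 2016). So $\bar u(w)=\mathbb Eu(w+V)$ is differentiable, with gradient $\mathbb Eg_0(w+V)$.

Move mass $\varepsilon$ of the law of $W$ to a point $w$, and let $q_\varepsilon$ be the resulting density of $S$. Then
$$\mathrm{KL}(q_\varepsilon\|\gamma_s)=(1-\varepsilon)F(s)+\varepsilon\bar u(w)+\mathrm{KL}(q_\varepsilon\|q).$$
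The last term is $o(\varepsilon)$, because $\mathrm{KL}(w+V\|q)$ is finite. Hence $\bar u(w)\ge F(s)$ for every $w$. But $\mathbb E\bar u(W)=F(s)$, so $W$ almost surely minimizes $\bar u$. It follows that
$$\mathbb E[g_0(S)\mid W]=0.\tag{14}$$

**The optimal discrepancy is quickly smoothed away.** Let $S_\tau=S+\sqrt\tau G$, with $G\sim\gamma$ independent. Let $g_\tau$ be the gradient of the log-density of $S_\tau$ with respect to $\gamma_{s+\tau}$, and put $I_\tau=\mathbb E|g_\tau(S_\tau)|^2$.

The Lebesgue score of $S_\tau$ is the conditional expectation of that of $S$. Combined with Tweedie's formula for $\mathbb E[S\mid S_\tau]$, this gives
$$\mathbb E[g_0(S)\mid S_\tau]=\frac{s+\tau}s\,g_\tau(S_\tau).$$
Put $\bar g(x)=\mathbb Eg_\tau(x+\sqrt\tau G)$. Then
$$\frac{s+\tau}sI_\tau=\mathbb E[g_0(S)\cdot\bar g(S)].\tag{15}$$
By Cauchy–Schwarz, the right side is at most $\sqrt{I_0I_\tau}$.

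For a second bound, (14) lets us subtract $\mathbb E[\bar g(S)\mid W]$ from $\bar g(S)$ in (15). The Poincaré inequality for $V$, applied to each coordinate given $W$, yields
$$\mathbb E\big|\bar g(S)-\mathbb E[\bar g(S)\mid W]\big|^2\le\sum_i\mathbb E|\nabla\bar g_i(S)|^2\le I_\tau/\tau.$$
The last step is Bessel's inequality, applied to $\nabla\bar g_i(x)=\tau^{-1/2}\,\mathbb E[G\,g_{\tau,i}(x+\sqrt\tau G)]$. So the right side of (15) is also at most $\sqrt{I_0I_\tau/\tau}$. Altogether,
$$I_\tau\le I_0\Big(\frac s{s+\tau}\Big)^2\min(1,1/\tau).$$

By de Bruijn's identity, $\mathrm{KL}(S_\tau\|\gamma_{s+\tau})$ has derivative $-I_\tau/2$. It tends to zero as $\tau\to\infty$, because $S$ has finite second moment. Integrating separately over $[0,1]$, $[1,s]$ and $[s,\infty)$, we get
$$F(s)=\frac12\int_0^\infty I_\tau\,d\tau\le\frac{I_0}2(2+\log s).\tag{16}$$

**Increasing the variance.** The vector $W+\sqrt\delta G$ is a candidate at variance $s+\delta$, so
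$$F(s+\delta)\le F(s)-\frac12\int_0^\delta I_\tau\,d\tau.$$
As $\tau\to0$, we have $g_0(S_\tau)\to g_0(S)$ in $L^2$. Hence $\mathbb E[g_0(S)\mid S_\tau]\to g_0(S)$ in $L^2$, and $I_\tau\to I_0$. By (16),
$$F'(s)\le-\frac{F(s)}{2+\log s}$$
wherever $F$ is differentiable. If $F(s)>0$, then $\log F$ is nonincreasing on $[1,s]$, so its increment is at most the integral of its derivative. This gives
$$F(s)\le d\,\exp\Big(-\frac{s-1}{2+\log s}\Big),$$
which is trivial if $F(s)=0$. Undoing the normalization proves the upper bound.

**The converse.** If $V$ is uniform on $[0,1]^d$, then $V+W$ is uniform modulo $\mathbb Z^d$ for every independent $W$. The statistic $\sum_i\cos(2\pi x_i)$ therefore has mean zero under $V+W$. Under $\mathcal N(0,\alpha^2I_d)$ its mean is $de^{-2\pi^2\alpha^2}$. Its variance is at most $d$ in both cases. By Chebyshev's inequality, the total variation distance is at least $1-8e^{4\pi^2\alpha^2}/d$, which gives the claim. ∎
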